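# Limits of Practical Adam: Fluctuating Batch Sizes, Lower Bounds, and Harmonic-Mean Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Shen, Zou and Liu showed that mini-batch and distributed Adam speed up linearly in the batch size. They observed that Adam's learning rate adjusts to the batch size implicitly. We study how far such implicit adjustment can go when the batch size is random and, as usual, the optimizer receives only the averaged gradient.

Let $B=\sigma^2/\varepsilon^2$ be the critical batch size. For every distribution of batch sizes below roughly $\sqrt B$, the best possible speedup on smooth non-convex problems is the *harmonic* mean of the batch sizes, up to a constant factor. The lower bound holds for all randomized algorithms, and Adam attains it. The range $\sqrt B$ is sharp. For a mixture of single-sample and full batches, we determine the complexity up to logarithmic factors all the way to the critical batch size and find a phase transition. In particular, if one percent of the rounds use a single sample, every such optimizer can be forced to take $\widetilde\Omega(\varepsilon^{-4})$ rounds, even under sub-Gaussian noise. Adam needs only $\widetilde O(\varepsilon^{-2})$ rounds when it is told the batch sizes.

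## 1 Introduction

We consider the non-convex stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is smooth and is accessed through unbiased gradient samples of variance at most $\sigma^2$. In round $t$, a mini-batch or parameter-server method draws $s_t$ samples at its iterate $x_t$ and passes their average

$$\bar g_t=\frac1{s_t}\sum_{i=1}^{s_t}g_t^{(i)}\tag{1}$$

to an optimizer such as Adam (Kingma and Ba, 2015).

For a constant batch size $s$, Chen et al. (2022) proved a bound for Adam whose leading term gives $O(\varepsilon^{-4}/s)$ rounds. Their base learning rate does not depend on $s$. They explain this by Adam's second-moment estimate, which senses the batch size through the noise.

In practice, $s_t$ often fluctuates because workers drop out or batches contain different numbers of tokens. Linear speedup would then mean acceleration by the arithmetic mean $\mathbb E s_t$. The variance bound for (1), however, is $\sigma^2\mathbb E[1/s_t]$, which gives only the harmonic mean. One may hope that a better adaptive method would recognize the noisy rounds and discount them. This is possible for slowly varying noise levels (Zhang et al., 2020) and for Gaussian observations (Compton and Valiant, 2024). We show that it is impossible under the assumptions of Chen et al. (2022).

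Our contributions are three-fold:

1. We prove that no method that sees only averaged gradients can beat the harmonic mean. This holds for every distribution of batch sizes below roughly $\sigma/\varepsilon$.
2. We show that Adam attains the harmonic mean with no logarithmic or dimension factor. It attains the arithmetic mean when its input is weighted by the batch size.
3. We locate a phase transition for batch sizes in $\{1,S\}$, for all $S\le\sigma^2/\varepsilon^2$. It shows that the range in the first result is sharp, and that hiding the batch size can cost a factor of nearly $\sigma^2/\varepsilon^2$.

Section 2 recalls the algorithm and earlier work. Section 3 gives the general lower bound. Section 4 gives the upper bounds and the phase transition. Complete proofs are in the appendices.

## 2 Related Work

### 2.1 Mini-batch Adam

Algorithm 1 is the method of Chen et al. (2022) with a random batch size and an optional weighting. Operations on vectors are coordinate-wise. With $s_t$ read as the number of responding workers, it is also distributed Adam.

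> **Algorithm 1: Mini-batch Adam**
>
> **Parameters:** $\alpha,\nu>0$, $\beta\in[0,1)$ and $T\ge 2$. Set $x_1=m_0=0$ and $v_0=(\nu^2,\dots,\nu^2)$.
>
> For $t=1,\dots,T$:
> 1. Receive $\bar g_t$. Set $g_t=\bar g_t$ (*plain input*) or $g_t=s_t\bar g_t/\mathbb Es_t$ (*weighted input*).
> 2. $v_t=(1-1/T)v_{t-1}+g_t^2/T$.
> 3. $m_t=\beta m_{t-1}+(1-\beta)g_t$.
> 4. $x_{t+1}=x_t-\alpha m_t/\sqrt{v_t}$.

### 2.2 Lower Bounds for Stochastic Gradient Methods

**(C1) Bounds for Adam.** Reddi et al. (2018) gave examples on which Adam diverges, and Kim (2026) proved lower bounds caused by its second-moment memory. Such results leave open what another update rule could do.

**(C2) Bounds for all algorithms.** Arjevani et al. (2023), building on Carmon et al. (2020), proved that $\Omega(\varepsilon^{-4})$ samples are necessary. Wang et al. (2023) matched this order for Adam without assuming bounded gradients. In our setting, counting samples gives only $\Omega(\varepsilon^{-4}/\mathbb Es_t)$ rounds. Our bounds exceed this by a factor that can be nearly $\varepsilon^{-2}$.

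We borrow from Carmon et al. and Arjevani et al. the idea of a chain with noise placed at its frontier. Chains of blocks with hidden sign vectors also appear in recent finite-sum lower bounds; see Zhou (2026) and the references there.

### 2.3 Adaptation to Unknown Noise Levels

Zhang et al. (2020) showed that an RMSProp-type method benefits from a changing noise level when that level has bounded total variation. They asked whether anything prevents an adaptive method from approaching the rate available with known noise levels. We exhibit such an obstruction for noise levels that are independent across rounds.

The closest statistical problem is estimating a common mean from Gaussians with unknown variances (Chierichetti et al., 2014). Liang and Yuan (2020) proved lower bounds in one dimension. For isotropic Gaussians in two dimensions, Compton and Valiant (2024) nearly attain the known-variance rate, apart from the contribution of the single best observation.

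Our observations need not be Gaussian, but they are constrained in another way: all of them are averages of samples from *one* distribution. We therefore cannot design the small and large batches separately, as one would in the contamination model of Huber (1964). Overcoming this constraint is the main technical work of the paper.

## 3 A Harmonic-Mean Lower Bound for Mini-batch Acceleration

We make the following assumptions.

- **(A1)** $f(0)-f^*\le\Delta$, where $f^*=\inf f$.
- **(A2)** $\nabla f$ is $L$-Lipschitz.
- **(A3)** Samples at $x$ are independent draws from a law that depends only on $x$ and has mean $\nabla f(x)$.
- **(A4)** Each sample $g$ at $x$ satisfies $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

The sizes $s_t$ are drawn from a law $\pi$ on $\{1,\dots,S\}$, independently of the past and of $x_t$. Write

$$\bar s=\mathbb Es_t,\qquad H=\frac1{\mathbb E[1/s_t]},\qquad D=\frac{L\Delta}{\varepsilon^2},\qquad B=\frac{\sigma^2}{\varepsilon^2},\qquad \ell=\log(DB).$$

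Thus $D$ is the order of the complexity with exact gradients, and $DB$ is the order with single samples. Throughout, $D$ exceeds a sufficiently large absolute constant and $S\le B$, which is the regime of linear speedup. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** A method is *blind* if $x_t$ is a measurable function of $\bar g_1,\dots,\bar g_{t-1}$ and an independent random seed. It may know $\pi,L,\Delta,\sigma,\varepsilon$ and $d$. A method *succeeds in $T$ rounds* if

$$\mathbb P\Big(\min_{t\le T}\|\nabla f(x_t)\|\le\varepsilon\Big)\ge\frac12 .$$

Let $T_{\rm blind}$ be the least $T$ such that, in every dimension, some blind method succeeds in $T$ rounds on all problems satisfying (A1)–(A4).

**Theorem 2.** *Let $0<\delta\le1$. For every $\pi$ with $S^{2+2\delta}\le c\,\delta^2B/\ell$,*

$$T_{\rm blind}\ \ge\ c\,\delta^2\,\frac{DB}{H}\ =\ c\,\delta^2\,\frac{L\Delta\sigma^2}{H\varepsilon^4}.$$

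**Remark 3.** (i) Blind methods include Adam with plain input, and any combination of clipping, accumulation, restarts and robust estimation applied to the averages.

(ii) Our hard problems have dimension $O(D\ell)$ and satisfy $\mathbb E\|g\|^2\le\sigma^2+CL\Delta$. They therefore also meet the second-moment assumption of Chen et al. (2022).

(iii) A guarantee of their form, $\mathbb E\|\nabla f(x_t)\|\le\varepsilon/2$ for some $t\le T$, implies success by Markov's inequality. So the lower bounds apply to it.

### 3.1 Proof Sketch of Theorem 2

We reduce the problem to finding distributions whose averages reveal little about their mean. For a law $P_\mu$, let $Q_\mu$ be the law of the average of $s\sim\pi$ independent samples from it.

**Definition 4.** A measurable family $\{P_\mu:\mu\in\mathbb R^n,\ \|\mu\|\le a\}$ of laws on $\mathbb R^n$ is an *$(n,a,\kappa)$-family* if the following hold.

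- A sample $X\sim P_\mu$ has mean $\mu$, and $\mathbb E\|X-\mu\|^2\le3n$.
- There are laws $\widetilde Q_\mu$ with $\mathrm{TV}(Q_\mu,\widetilde Q_\mu)\le\kappa$ and $\mathrm{KL}(\widetilde Q_\mu\|\widetilde Q_0)\le n\kappa$.

**Lemma 5.** *Let $n=2\lceil16\ell\rceil$ and $a=C_0\sqrt{n/B}$, where $C_0\ge2$ is a suitable absolute constant. If an $(n,a,\kappa)$-family exists with $\kappa\ge1/B$, then $T_{\rm blind}\ge cD/\kappa$.*

*If the family also satisfies $\mathbb Ee^{\|X-\mu\|^2/(100n)}\le2$, then the hard problems satisfy $\mathbb Ee^{\|g-\nabla f(x)\|^2/\sigma^2}\le2$.*

**Lemma 6.** *Let $n\ge1$, $0<\delta\le1$ and $a\le\delta/(20S^{1+\delta})$. There are laws $P_\mu$ on $\mathbb R^n$, for $\|\mu\|\le a$, with mean $\mu$ and total variance at most $n+1$, such that*

$$\mathrm{KL}(Q_\mu\|Q_0)\le153\,H\|\mu\|^2/\delta^2 .$$

The idea behind Lemma 6 is to give each sample a random variance $W$ with tail $\mathbb P(W>w)\approx b/w$. The average of $s$ samples then has conditional variance above a large level $u$ with probability about $b/(su)$. Given such an observation, the posterior weight of $s$ is proportional to $\pi_s/s$, *whatever the value of $u$*. The mean of this posterior is $H$. We put all the information about $\mu$ into these large observations.

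### 3.2 Discussion of Theorem 2

For fixed $\delta$, Theorem 8 below matches Theorem 2 up to a constant. Hence, for every fixed $\pi,L,\Delta,\sigma$ and all small $\varepsilon$, the price of not seeing the batch size is $\Theta(\bar s/H)$. For example, it is $\Theta(\log S)$ when $s_t$ is uniform on $\{1,\dots,S\}$, and $\Theta(S)$ when $s_t$ is uniform on $\{1,S\}$.

**Remark 7.** The obstruction is already present in one-dimensional mean estimation. Suppose we observe $N$ averages with unrecorded sizes, where $NH\ge S^{2+2\delta}$. Apply Lemma 6 with $n=1$ and $\mu=\delta/(20\sqrt{NH})$. Pinsker's inequality gives $\mathrm{TV}(Q_\mu^{\otimes N},Q_0^{\otimes N})\le1/2$. So, under one of the two laws, any estimator errs by at least $\mu/2$ with probability at least $1/4$. For fixed $\delta$, the unweighted mean of the averages is therefore minimax optimal up to a constant.

## 4 Complexity Analysis for Practical Adam: Upper Bounds and Large Batches

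### 4.1 Convergence Analysis for Mini-batch Adam

**Theorem 8.** *Let $M=H$ for plain input and $M=\bar s$ for weighted input. Run Algorithm 1 with $\alpha=\sqrt{\Delta/(LT)}$ and $\nu^2=\sigma^2/M$. It succeeds whenever $T\ge C_\beta DB/M$, where $C_\beta$ depends only on $\beta$.*

**Remark 9.** (i) In the range of Theorem 2, plain Adam is optimal among all blind methods. Weighted Adam uses $O(DB)$ samples in expectation, which is the optimal order.

(ii) The schedule is that of Chen et al. (2022), except that their initial value $1/(sd)$ is replaced by $\sigma^2/M$. Dropping the factor $1/d$ is what makes the bound dimension-free.

### 4.2 A Phase Transition for Large Batches

Theorem 2 stops near $S=\sqrt B$, while linear speedup is possible up to $S=B$. We cover the whole range for a system that usually delivers a full batch and occasionally delivers one sample.

**Theorem 10.** *Let $2\le S\le B$, $\pi_1=q$ and $\pi_S=1-q$, so that $1/H=q+(1-q)/S$.*

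1. *If $q\le cS/B$, then $cDB/S\le T_{\rm blind}\le CDB/S$.*
2. *If $q\ge\ell^{C}S/B$, then $\ell^{-C}DB/H\le T_{\rm blind}\le CDB/H$.*
3. *If $S\ge\sqrt B$ and $q\ge\ell^C\sqrt{S/B}$, then the lower bound in part 2 holds even for problems with $\mathbb Ee^{\|g-\nabla f(x)\|^2/\sigma^2}\le2$.*

**Remark 11.** (i) Collecting one critical batch takes about $B/S$ rounds. Small batches are harmless if such a window usually contains none. Once it contains polylogarithmically many, no blind method substantially improves on plain Adam.

(ii) Take $S=B^{1/2+\delta}$ with $0<\delta\le1/2$, and $q=cS/B$. The speedup is of order $S$, while $H=O(B^{1/2-\delta})$. Thus the exponent $1/2$ in the range of Theorem 2 cannot be increased.

(iii) Fix $L,\Delta,\sigma$, and take $q=0.01$ and $S=\lfloor B/\ell^{C'}\rfloor$ for a large constant $C'$. Weighted Adam needs $\widetilde O(\varepsilon^{-2})$ rounds, and every blind method needs $\widetilde\Omega(\varepsilon^{-4})$.

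### 4.3 Proof Sketch of Theorem 10

We build into each sample a small *decoy* component that imitates a full batch. In the observed mixture, the decoys from single-sample rounds cancel the dependence of the full batches on $\mu$. Cancellation of this kind is familiar from contamination lower bounds (Chen, Gao and Ren, 2018).

Here the decoys also enter the full batches and change the law that they were meant to cancel. We remove this feedback by restoring the first five moments of each sample, so that averaging erases the decoys. This gives the following lemma.

**Lemma 12.** *Let $\pi$ be as in Theorem 10. Suppose that $n$ is at least a large absolute constant, that $aS\ge1$, and that either*

$$\text{(I)}\quad q\ge n^{10}a^2S\qquad\text{or}\qquad\text{(II)}\quad q\ge n^{10}a\sqrt S .$$

*Then an $(n,a,n^{14}a^2/q)$-family exists. In case (II), it can be chosen with $\mathbb Ee^{\|X-\mu\|^2/(100n)}\le2$.*

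## 5 Conclusions

Implicit adaptation to a random batch size yields the harmonic mean. In the ranges above, no optimizer that sees only averaged gradients can do substantially better. Recovering linear speedup requires additional information, and the batch size itself is enough.

Two questions remain open. We have not determined the complexity for arbitrary $\pi$ with batch sizes between $\sqrt B$ and $B$. We also do not know whether the logarithmic factors in Theorem 10 are necessary.

## Appendix A. Key Lemmas to Prove Theorem 2

### A.1 The Hard Function

Let $y=(y_0,\dots,y_{K+1})$, with blocks in $\mathbb R^{n/2}$. The function below does not depend on the first or last block. Let $u_1,\dots,u_K$ be independent and uniform on $\{\pm\sqrt{2/n}\}^{n/2}$.

Put $r(z)=\sqrt{1+\|z\|^2}$. Let $\chi(z)$ be a fixed smooth non-increasing function of $\|z\|$ that equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$. For $1\le k\le K$, set

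$$\chi_k=\chi(y_k-u_k),\qquad \phi_k=1+r(y_k)-r(y_k-u_k)\in[0,2].$$

With $\chi_0=1$ and $\phi_{K+1}=0$, define

$$F(y)=\sum_{k=1}^K\big(r(y_k)-\chi_{k-1}\phi_k\big).$$

The *progress* of $y$ is the largest $k$ with $\|y_k-u_k\|<1/2$, or $0$ if there is none.

**Lemma 13.** *There is an absolute constant $C_F\ge1$ such that:*

1. *$F(0)-\inf F\le2K$, $\|\nabla_kF\|\le C_F$ for every block $k$, and $\nabla F$ is $C_F$-Lipschitz.*
2. *If the progress is less than $K$, then $\|\nabla F(y)\|>1/5$.*
3. *At progress $j<K$, the gradient is determined by $y,u_1,\dots,u_{j+1}$. Its blocks other than $j$ and $j+1$ are determined by $y,u_1,\dots,u_j$.*

*Proof.* We have $F(0)\le K$ and $F\ge-K$. For $1\le k\le K$,

$$\nabla_kF=(1-\chi_{k-1})\nabla r(y_k)+\chi_{k-1}\nabla r(y_k-u_k)-\phi_{k+1}\nabla\chi(y_k-u_k).\tag{2}$$

The first two derivatives of $r$ and $\chi$ are bounded in operator norm, uniformly in $n$. The Hessian of $F$ is block tridiagonal. This gives part 1.

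For part 2, take the first $k$ with $\|y_k-u_k\|>1/4$. Then $\chi_{k-1}=1$, and both remaining terms of (2) are non-negative multiples of $y_k-u_k$. Hence $\|\nabla_kF\|\ge\|\nabla r(y_k-u_k)\|>1/\sqrt{17}$.

Part 3 follows from (2), because $\chi_k$ and its gradient vanish for $k>j$. ∎

### A.2 Proof of Lemma 5

**The problem.** Set

$$\rho=\frac{5C_F\varepsilon}L,\qquad K=\Big\lfloor \frac D{50C_F}\Big\rfloor,\qquad f(x)=5\varepsilon\rho\,F(x/\rho).$$

The progress of $x$ means that of $x/\rho$. By Lemma 13, $f$ satisfies (A1), (A2) and $\|\nabla f\|^2\le CL\Delta$. Every point with $\|\nabla f(x)\|\le\varepsilon$ has progress $K$.

Let $\lambda=\sigma/(10\sqrt n)$. A sample at a point of progress $j$ equals the exact gradient outside blocks $j$ and $j+1$. In these two blocks it equals $\lambda X$, where

$$X\sim P_\mu,\qquad \mu=\big(\nabla_jf(x),\nabla_{j+1}f(x)\big)/\lambda .$$

Here $\|\mu\|\le a$ if $C_0=100C_F$. Assumptions (A3) and (A4) hold, as does the claim about exponential moments. In the two noisy blocks, $\bar g_t/\lambda$ has law $Q_\mu$.

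**One stage.** Fix a blind method. Put $N=\lfloor1/(90\kappa)\rfloor$, and let $T\le K(N+1)/2$. Since $\kappa\ge1/B$, we have $TK\le(DB)^2\le e^{n/16}$. Let $\tau_k$ be the first round whose query has progress at least $k$, so that $\tau_0=1$. Define

$$E_k=\{\tau_k\le\min(T,\tau_{k-1}+N)\}.$$

We claim that $\mathbb P(E_k)\le1/5$.

Stop the run immediately after the query in round $\min(T,\tau_k,\tau_{k-1}+N)$. All answered queries have progress at most $k-1$, and at most $N$ of them have progress exactly $k-1$. Consider two modifications of the answers to the latter queries. Under $\mathbb P'$, replace $Q_\mu$ by $\widetilde Q_\mu$. Under $\mathbb P''$, replace it by $\widetilde Q_0$. For the joint laws of the hidden vectors, the seed and the stopped run, coupling and the chain rule give

$$\mathrm{TV}(\mathbb P,\mathbb P')\le N\kappa,\qquad \mathrm{KL}(\mathbb P'\|\mathbb P'')\le Nn\kappa .$$

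By Lemma 13(3), the run under $\mathbb P''$ can be generated without using $u_k,\dots,u_K$. These vectors only determine whether the generated sequence of queries is stopped early. For fixed $z$, the event $\|z-u_i\|<1/2$ implies $z\ne0$ and $\langle u_i,z/\|z\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, it has probability at most $e^{-3n/16}$. Therefore

$$\mathbb P''(E_k)\le TKe^{-3n/16}\le e^{-n/8}.$$

Data processing gives $\mathbb P'(E_k)\log(1/\mathbb P''(E_k))\le\mathrm{KL}(\mathbb P'\|\mathbb P'')+\log2$. Thus

$$\mathbb P(E_k)\le N\kappa+\frac{Nn\kappa+\log2}{n/8}=9N\kappa+\frac{8\log 2}n\le\frac15 .$$

**All stages.** If $\tau_K\le T$, then at least $K/2$ of the events $E_k$ occur, since every other stage takes at least $N+1$ rounds. By Markov's inequality, this has probability at most $2/5$. So the method does not succeed in $T$ rounds for some fixed choice of $u_1,\dots,u_K$. Hence $T_{\rm blind}\ge K(N+1)/2\ge cD/\kappa$. ∎

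### A.3 Proof of Lemma 6

**The family.** We use a variant of a normal variance-mean mixture (Barndorff-Nielsen et al., 1982). Put

$$A=4S^2,\qquad A'=A^{1+\delta},\qquad b=1/\log(2A').$$

Let $W$ have density $b/w^2$ on $[1,2A']$, with its remaining mass at $0$. Then $\mathbb EW=1$. Define

$$W'=W\mathbf 1\{A\le W\le A'\},\qquad \vartheta=\mathbb EW'=\frac{\delta\log A}{\log(2A')}\ge\frac\delta3 .$$

The assumption on $a$ gives $a\sqrt{2A'}\le\vartheta$. With $Z\sim\mathcal N(0,I_n)$ independent of $W$, let $P_\mu$ be the law of

$$X=\mu W'/\vartheta+\sqrt W\,Z .$$

Its mean is $\mu$, and its total variance is at most $n+a^2A'/\vartheta\le n+1$.

**Conditioning on the scale.** For a batch of size $s$, write

$$V=\sum_{i\le s}W_i,\qquad V'=\sum_{i\le s}W_i',\qquad U=\frac V{s^2},\qquad R=\frac{V'}{\vartheta\sqrt V},$$

with $R=0$ if $V=0$. The batch average has the law of $\sqrt U(Z+R\mu)$, where $Z$ is independent of $(s,W_1,\dots,W_s)$.

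Let $G=\{V\le2A'\}$. The law of $(U,\mathbf 1_G)$ does not depend on $\mu$, and revealing this pair can only increase the divergence. So

$$\mathrm{KL}(Q_\mu\|Q_0)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z+R\mu\mid U,\mathbf 1_G)\,\big\|\,\mathrm{Law}(Z)\big).$$

On $G$, we have $0\le R\|\mu\|\le1$. The conditional $\chi^2$-divergence equals $\mathbb Ee^{R_1R_2\|\mu\|^2}-1$, where $R_1,R_2$ are independent draws from the conditional law of $R$. Use $\mathrm{KL}\le\chi^2$ and $e^x-1\le2x$ for $x\in[0,1]$. On $G^c$, use convexity of KL. This gives

$$\mathrm{KL}(Q_\mu\|Q_0)\le\|\mu\|^2\Big(2\,\mathbb E\big[\mathbf 1_G\,\mathbb E[R\mid U,\mathbf 1_G]^2\big]+\tfrac12\mathbb E[R^2\mathbf 1_{G^c}]\Big).\tag{3}$$

Given $s$, the variable $V_-=W_2+\dots+W_s$ is independent of $W_1$ and has mean at most $s$. Since $R^2\le V'/\vartheta^2$,

$$\mathbb E[R^2\mathbf 1_{G^c}\mid s]\le\frac s\vartheta\,\mathbb P(V_->A'\mid s)\le\frac{s^2}{\vartheta A'}\le\frac1\vartheta .\tag{4}$$

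**The main term.** Fix $s$. On $(0,\infty)$, let $p_s$ be the density of $V$, and let $h_s$ be the density of the measure $\mathbb E[V';V\in dv]$. The events $\{W_i>V/2\}$ are disjoint. Hence, for $4s\le v\le2A'$,

$$p_s(v)\ge\frac{sb}{v^2}\,\mathbb P(V_-<v/2)\ge\frac{sb}{2v^2}.$$

Also $h_s(v)=0$ for $v<A$, and for all $v>0$,

$$h_s(v)=sb\,\mathbb E\frac{\mathbf 1\{A\le v-V_-\le A'\}}{v-V_-}\le\frac{sb}v\,\mathbb E\Big[1+\frac{V_-}A\Big]\le\frac{2sb}v .$$

Let $\bar p$ and $\bar h$ be the densities of $\mathbb P(G,\,U\in du)$ and $\mathbb E[R;\,G,\,U\in du]$ on $(0,\infty)$. Because $A=4S^2$, the function $\bar h$ vanishes outside $[4,2A']$. For $u$ in this interval, put $s_u=\sqrt{2A'/u}$. Then

$$\bar p(u)=\sum_{s\le s_u}\pi_ss^2p_s(s^2u)\ge\frac b{2u^2}\sum_{s\le s_u}\frac{\pi_s}s\ge\frac{b\,\mathbb P(s\le s_u)}{2Hu^2}.$$

The last step holds because conditioning on $s\le s_u$ can only increase the mean of $1/s$. Similarly,

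$$\bar h(u)=\sum_{s\le s_u}\pi_s\frac{s^2h_s(s^2u)}{\vartheta s\sqrt u}\le\frac{2b\,\mathbb P(s\le s_u)}{\vartheta u^{3/2}}.$$

The first expectation in (3) is therefore

$$\int\frac{\bar h(u)^2}{\bar p(u)}\,du\le\frac{8bH}{\vartheta^2}\int_4^{2A'}\frac{du}u\le\frac{8H}{\vartheta^2}.$$

Together with (4), this gives $\mathrm{KL}(Q_\mu\|Q_0)\le17H\|\mu\|^2/\vartheta^2\le153H\|\mu\|^2/\delta^2$. ∎

## Appendix B. Proof of Theorem 2

Take $n$ and $a$ from Lemma 5. The hypothesis on $S$ gives $a\le\delta/(20S^{1+\delta})$. With $\widetilde Q_\mu=Q_\mu$, Lemma 6 provides an $(n,a,\kappa)$-family for

$$\kappa=\frac{153Ha^2}{\delta^2n}=\frac{153C_0^2H}{\delta^2B}\ge\frac1B .$$

Lemma 5 now gives the result. ∎

## Appendix C. Proof of Theorem 8

We combine the usual auxiliary sequence for momentum (Yan et al., 2018) with a stopping-time argument in the spirit of Li et al. (2023). The constant $C_\beta$ may change from line to line.

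Both inputs are unbiased. Conditionally on the past, both satisfy $\mathbb E_t\|g_t\|^2\le\nu^2+(S/M)\|\nabla f(x_t)\|^2$. Since $S/M\le\nu^2/\varepsilon^2$,

$$\mathbb E_t\|g_t\|^2\le\frac{2\nu^2}{\varepsilon^2}\|\nabla f(x_t)\|^2\qquad\text{whenever }\|\nabla f(x_t)\|>\varepsilon.\tag{5}$$

Put $\eta_t=\alpha/\sqrt{v_t}$ and $z_t=x_t-\frac\beta{1-\beta}\eta_{t-1}m_{t-1}$. Then

$$z_{t+1}=z_t-\eta_{t-1}g_t-e_t,\qquad e_t=\frac{(\eta_t-\eta_{t-1})m_t}{1-\beta}.$$

For $t\le T$, we have $v_t\ge\nu^2/4$ and $|\sqrt{v_t}-\sqrt{v_{t-1}}|\le|g_t|/\sqrt T+\sqrt{v_{t-1}}/T$ in every coordinate. Thus $\eta_t\le2\alpha/\nu$ and

$$|\eta_t-\eta_{t-1}|\le\frac{4\alpha|g_t|}{\nu^2\sqrt T}+\frac{2\alpha}{\nu T}.$$

Writing $Y_t=(\|g_t\|^2+\|m_t\|^2+\|m_{t-1}\|^2)/\nu^2$, we obtain

$$\|e_t\|\le\frac{C_\beta\alpha}{\sqrt T}\Big(Y_t+\frac1T\Big),\qquad \|z_t-x_t\|\,\|\eta_{t-1}g_t\|+\|z_{t+1}-z_t\|^2\le C_\beta\alpha^2Y_t.\tag{6}$$

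Let $\tau$ be the first $t\le T$ at which one of the following holds, with $\tau=T+1$ if there is none:

- (a) $\|\nabla f(x_t)\|\le\varepsilon$;
- (b) $f(z_t)-f^*>10\Delta$;
- (c) $\sum_{i<t}\|g_i\|^2>T\nu^2$.

The event $\{t<\tau\}$ is determined before $g_t$ is drawn. On this event, $v_{t-1}\le2\nu^2$, so $\eta_{t-1}\ge\alpha/(2\nu)$. Also $\|\nabla f(z_t)\|^2\le2L(f(z_t)-f^*)\le20L\Delta$.

Since $L\alpha^2=\alpha\sqrt{L\Delta/T}=\Delta/T$, smoothness and (6) give, for $t<\tau$,

$$f(z_{t+1})\le f(z_t)-\langle\nabla f(x_t),\eta_{t-1}g_t\rangle+\frac{C_\beta\Delta}T\Big(Y_t+\frac1T\Big).\tag{7}$$

Let $\Xi=\mathbb E\sum_{t<\tau}\|\nabla f(x_t)\|^2/(T\varepsilon^2)$. This is finite, because $\eta_t$ is bounded and so all iterates have finite second moments by induction. By (5), $\mathbb E\sum_{t<\tau}\|g_t\|^2\le2T\nu^2\Xi$. By Jensen's inequality, $\sum_{t<\tau}\|m_t\|^2\le\sum_{t<\tau}\|g_t\|^2$.

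Put $R=\sqrt{TM/(DB)}$, and note that $T\ge R^2$. Summing (7) and taking expectations yields

$$\mathbb E[f(z_\tau)-f^*]+\frac R2\Delta\Xi\le\Delta+C_\beta\Delta\Big(\Xi+\frac1T\Big).$$

When $R$ is large enough in terms of $\beta$, this implies $\mathbb E[f(z_\tau)-f^*]\le2\Delta$ and $\Xi\le8/R$.

By Markov's inequality, stopping by (b) has probability at most $1/5$, stopping by (c) has probability at most $2\Xi$, and $\tau=T+1$ has probability at most $\Xi$. So (a) occurs with probability at least $4/5-24/R\ge1/2$. ∎

## Appendix D. Key Lemma to Prove Theorem 10

We prove Lemma 12. Set $p=na^2$ in case (I) and $p=1/2$ in case (II). In both cases,

$$na^2S\le n^{-9},\qquad na^2\le p\le\tfrac12,\qquad S^2p\ge1.\tag{8}$$

**Step 1: a preliminary family.** Let $\gamma=\mathcal N(0,I_n)$ and

$$P^\circ_\mu=(1-p)\gamma+p\,\mathcal N(\mu/p,\ I_n/p).$$

This law has mean $\mu$ and second moment at most $3n$. The average of $S$ samples from it has law $G_\mu=\mathbb E\,\mathcal N(\mu_J,v_JI_n)$, where

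$$J\sim\mathrm{Bin}(S,p),\qquad \mu_J=\frac{J\mu}{Sp},\qquad v_J=\frac{S-J+J/p}{S^2}.$$

Put $y=na^2J/p$ and $\xi=J/\max(1,Sp)$. These definitions and (8) give

$$\|\mu_J\|^2/v_J\le y/n,\qquad y\le\xi,\qquad\|\mu_J\|\le\xi,\qquad v_J\le1+\xi .$$

The variable $\xi$ is a sum of independent $[0,1]$-valued variables with total mean at most $1$. For each fixed $k>0$, it follows that

$$\mathbb Ee^{k\xi}\le C_k,\qquad \mathbb E[Je^{k\xi}]\le C_kSp.\tag{9}$$

The second bound follows by writing $J$ as a sum of indicators and conditioning on each.

**Step 2: a common dominating measure.** Put $\zeta=\sqrt y/n$. For $J\ge1$, the density ratio of $\mathcal N(\mu_J,v_JI_n)$ to $\mathcal N(0,(1+\zeta)v_JI_n)$ is at most

$$(1+\zeta)^{n/2}\exp\frac{\|\mu_J\|^2}{2\zeta v_J}\le e^{\sqrt y}.$$

For $J=0$, the two laws coincide. Hence the measure

$$\Lambda=\mathbb E\big[e^{\sqrt y}\,\mathcal N(0,(1+\zeta)v_JI_n)\big]$$

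does not depend on $\mu$ and satisfies $\Lambda\ge G_\mu$. Define the decoy as the non-negative measure

$$\Gamma_\mu=\frac{1-q}q(\Lambda-G_\mu).$$

Shifting a centered Gaussian can only increase the integral of an even convex function. Also $\int\|x\|^6d\gamma\le15n^3$. Therefore

$$\int(1+\|x\|^6)\,d(\Lambda-G_\mu)\le\mathbb E\big[(e^{4\sqrt y}-1)(1+15n^3v_J^3)\big]\le Cn^3\,\mathbb E[\sqrt y\,e^{C\xi}].$$

In case (I), $\sqrt y=\sqrt J\le J$, so (9) bounds the last expectation by $Cna^2S$. In case (II), Cauchy–Schwarz bounds it by $C\sqrt{na^2S}$. In either case, the hypothesis on $q$ gives

$$\int(1+\|x\|^6)\,d\Gamma_\mu\le Cn^{-6}.\tag{10}$$

**Step 3: restoring five moments.** We use a bounded correction of the Gaussian, as in the moment-matching constructions of Diakonikolas et al. (2017).

Let $\mathrm{He}_j$ be the Hermite polynomials. Choose bounded functions $\psi_0=1,\psi_1,\dots,\psi_5$ on $\mathbb R$ such that

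$$\int\psi_i\,\mathrm{He}_j\,d\mathcal N(0,1)=\mathbf 1\{i=j\},\qquad 0\le i,j\le5 .$$

For $i\ge1$, we can take $\psi_i$ to be a polynomial times $\mathbf 1_{[-1,1]}$, because the corresponding Gram matrix is invertible.

For multi-indices $\omega$ with $|\omega|\le5$, let $\psi_\omega$ and $\mathrm{He}_\omega$ be the tensor products. There are $O(n^5)$ such indices. The two systems are biorthogonal under $\gamma$. Moreover, $|\psi_\omega|\le C$, since at most five of its factors differ from $1$. Set

$$h_\mu=\sum_{|\omega|\le5}\psi_\omega\int\mathrm{He}_\omega\,d\Gamma_\mu,\qquad \mathcal E_\mu=\Gamma_\mu-h_\mu\gamma,\qquad P_\mu=P_\mu^\circ+\mathcal E_\mu .$$

By (10), $\|h_\mu\|_\infty\le C/n\le1/4$. The signed measure $\mathcal E_\mu$ annihilates all polynomials of degree at most five. So $P_\mu\ge\gamma/4$ is a probability law with the same mean and variance as $P^\circ_\mu$. In addition,

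$$\int(1+\|x\|^6)\,d|\mathcal E_\mu|\le Cn^3.$$

**Step 4: full batches erase the correction.** We use Lindeberg's replacement argument. The difference $P_\mu^{*S}-(P^\circ_\mu)^{*S}$ is a sum of $S$ terms. Each is $\mathcal E_\mu$ convolved with $S-1$ probability laws that are at least $\gamma/4$. The convolution of those laws is a mixture, over $i\sim\mathrm{Bin}(S-1,1/4)$, of $\mathcal N(0,iI_n)$ convolved with a probability law.

For $i\ge1$, expand the translate by $x$ of the density of $\mathcal N(0,iI_n)$ to fifth order in $x$. The polynomial part integrates to zero against $\mathcal E_\mu$. The remainder has $L^1$ norm at most $C\|x\|^6i^{-3}$. Including the trivial case $i=0$, we get

$$\|\mathcal E_\mu*\mathcal N(0,iI_n)\|_{\rm TV}\le Cn^3(1+i)^{-3}.$$

Since $\mathbb E(1+i)^{-3}\le CS^{-3}$, the average of $S$ samples from $P_\mu$ is within total variation $Cn^3S^{-2}\le Cn^3a^2$ of $G_\mu$. Thus $\widetilde Q_\mu=qP_\mu+(1-q)G_\mu$ satisfies

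$$\mathrm{TV}(Q_\mu,\widetilde Q_\mu)\le Cn^3a^2.\tag{11}$$

**Step 5: cancellation.** Substituting the definition of $\Gamma_\mu$ eliminates $G_\mu$:

$$\widetilde Q_\mu=qp\,\mathcal N(\mu/p,I_n/p)+q(1-p-h_\mu)\gamma+(1-q)\Lambda .$$

The mass of each term is independent of $\mu$. Apply the log-sum inequality, and use $\mathrm{KL}\le\chi^2$ for the middle term. Since $1-p-h_0\ge1/4$,

$$\mathrm{KL}(\widetilde Q_\mu\|\widetilde Q_0)\le\frac{a^2}2+4q\|h_\mu-h_0\|_\infty^2 .$$

With $Z\sim\gamma$, the mean value theorem and (9) give

$$\Big|\int\mathrm{He}_\omega\,d(G_\mu-G_0)\Big|\le C\,\mathbb E\Big[\|\mu_J\|\big(1+\|\mu_J\|+\sqrt{v_J}\|Z\|\big)^4\Big]\le\frac{Cn^2a}{Sp}\,\mathbb E[Je^{C\xi}]\le Cn^2a .$$

Hence $\|h_\mu-h_0\|_\infty\le Cn^7a/q$, and the divergence is at most $Cn^{14}a^2/q$. Together with (11), this verifies Definition 4 for $\kappa=n^{14}a^2/q$ and large $n$.

**Step 6: tails in case (II).** Here $v_J\le1$ and $y\le2na^2S\le1$. The function $\Phi(x)=e^{\|x\|^2/(50n)}$ is even and convex. Its integral under $\mathcal N(0,vI_n)$ is $\varphi(v)=(1-v/(25n))^{-n/2}$. Both $\varphi$ and $\varphi'$ are bounded by an absolute constant on $[0,2]$. As in Step 2,

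$$\int\Phi\,d\Gamma_\mu\le\frac1q\,\mathbb E\big[e^{\sqrt y}\varphi((1+\zeta)v_J)-\varphi(v_J)\big]\le\frac{C\sqrt{na^2S}}q\le Cn^{-9}.$$

The function $e^{\|x-\mu\|^2/(100n)}$ is at most $2\Phi(x)$. Its integral under either $\gamma$ or $\mathcal N(2\mu,2I_n)$ is at most $\mathbb Ee^{(2+4\|Z\|^2)/(100n)}\le1.1$. Since $P_\mu\le P_\mu^\circ+\gamma/4+\Gamma_\mu$, its integral under $P_\mu$ is at most $2$. ∎

## Appendix E. Proof of Theorem 10

Take $n$ and $a$ from Lemma 5.

**Part 1.** For $P_\mu=\mathcal N(\mu,I_n)$, convexity gives $\mathrm{KL}(Q_\mu\|Q_0)\le Sa^2/2$. Lemma 5 with $\kappa=C_0^2S/(2B)$ gives the lower bound.

For the upper bound, we use normalized gradient steps; see Cutkosky and Mehta (2020) for related analyses. Query the current point $x$ for $N=\lceil100B/S\rceil$ rounds, and let $g$ be the mean of the answers. Then move to $x-\frac\varepsilon{2L}w$, where $w=g/\|g\|$, or $w=0$ if $g=0$.

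If $q\le S/(1010B)$, all $N$ batches are full with probability at least $0.9$. Conditionally on this event, $\mathbb E\|g-\nabla f(x)\|\le\varepsilon/10$. We always have both

$$\langle\nabla f(x),w\rangle\ge\|\nabla f(x)\|-2\|g-\nabla f(x)\|\qquad\text{and}\qquad\langle\nabla f(x),w\rangle\ge-\|\nabla f(x)\|.$$

Consequently, $\mathbb E\langle\nabla f(x),w\rangle\ge0.8\|\nabla f(x)\|-0.2\varepsilon$. While $\|\nabla f(x)\|>\varepsilon$, each step decreases $f$ in expectation by at least $(0.3-0.125)\varepsilon^2/L\ge\varepsilon^2/(6L)$. The expected number of steps before reaching $\|\nabla f(x)\|\le\varepsilon$ is therefore at most $6D$. By Markov's inequality, this blind method succeeds in $O(DN)=O(DB/S)$ rounds.

**Part 2.** The upper bound is Theorem 8 with $\beta=0$.

If $S\le\sqrt B/\ell^2$, apply Theorem 2 with $\delta=1/\ell$. Its hypothesis holds because $S^{2+2\delta}\le eB/\ell^4$ and $\ell$ is large.

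Otherwise, put $a'=\ell^2a$, so that $a'S\ge1$. For a large enough exponent $C$, the hypothesis on $q$ implies condition (I) of Lemma 12 with radius $a'$. It also implies $q\ge1/S$, and hence $q\ge1/(2H)$. Restrict the resulting family to $\|\mu\|\le a$ and apply Lemma 5:

$$T_{\rm blind}\ge\frac{cDq}{n^{14}\ell^4a^2}\ge\ell^{-C}\,\frac{DB}H .$$

**Part 3.** Here $aS\ge1$, condition (II) of Lemma 12 holds, and $q\ge1/S$. The same argument applies, now with the exponential-moment statements of Lemmas 5 and 12. ∎
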